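\documentclass[reqno,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\weakly}{\rightharpoonup}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The usual demiclosedness condition is necessary\\
for alternating subgradient projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that a subgradient projector on a Hilbert space satisfies the usual
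demiclosedness condition exactly when its convex function is bounded on
bounded sets. Alternating subgradient projections for two consistent
constraints always converge weakly. However, for \emph{every} continuous
convex function that is not bounded on bounded sets, a second, Lipschitz
continuous constraint can be chosen so that the weak limit is any prescribed
point, feasible or not. The boundedness hypothesis of the classical theory is
thus necessary, function by function. A safeguard that acts only finitely
often restores convergence to a feasible point.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X$ is a real Hilbert space, $f\colon X\to\RR$ is convex and continuous,}
\end{equation}
and
\begin{equation}
C:=\menge{x\in X}{f(x)\leq 0}\neq\varnothing.
\end{equation}
Fix any selection $g$ of $\partial f$. The associated \emph{subgradient
projector} is
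\begin{equation}
T=T_f\colon X\to X\colon x\mapsto
\begin{cases}
x-\dfrac{f(x)}{\|g(x)\|^2}\,g(x), &\text{if $f(x)>0$;}\\[2mm]
x, &\text{otherwise.}
\end{cases}
\end{equation}
It satisfies $\Fix T=C$ and
\begin{equation}
\label{e:res}
(\forall x\in X)\quad f(x)\leq\|g(x)\|\,\|x-Tx\|.
\end{equation}
Since $g$ is locally bounded, $T$ is \emph{fixed-point closed}: if $x_n\to y$
and $x_n-Tx_n\to0$, then $y\in C$. If we only have $x_n\weakly y$ and
$x_n-Tx_n\to0$, then $y$ is called an \emph{asymptotic fixed point}
\cite{Reich}. The usual demiclosedness condition, that $\Id-T$ be demiclosed
at $0$, asks that all such points lie in $C$.

Bauschke, Chen and Wang \cite{BCW} found a function on $\ell^2$ for which
this condition fails, and they gave a projection method that needs only
fixed-point closedness. Their example shows that the classical \emph{proofs}
break down. We ask for which functions this happens, and whether the classical
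\emph{methods} break down too. The answer (Theorem~\ref{t:char}) is that the
condition fails, and the method of alternating subgradient projections can be
made to fail, precisely when $f$ is not bounded on bounded sets.

We start with two observations. Closed balls are written $B(c;r)$.

\begin{lemma}
\label{l:steep}
Let $c\in C$, and let $r>0$ and $M>0$ be such that $f\leq M$ on $B(c;r)$.
Suppose that $f(x)>0$, set $u:=g(x)/\|g(x)\|$ and $\rho:=\|x-Tx\|$, and let
$t\geq0$. Then
\begin{equation}
\label{e:fejer}
\|Tx-tu-c\|^2\leq\|x-c\|^2-\rho^2+t^2.
\end{equation}
If $\|g(x)\|\geq 2M/r$, then $r(\rho+t)$ may be subtracted from the right side.
\end{lemma}
\begin{proof}
The left side equals $\|x-c\|^2-2(\rho+t)\scal{u}{x-c}+(\rho+t)^2$. The
subgradient inequality, tested at $c$, gives $\scal{u}{x-c}\geq\rho$. Tested
at $c+ru$, it gives $\scal{u}{x-c}\geq\rho+r-M/\|g(x)\|$.
\end{proof}

Given $y\in X$, choose $r>0$ and $M>0$ with $f\leq M$ on $B(y;r)$. For
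$k\in\NN$, let
\begin{equation}
\label{e:gauge}
\text{$p_k$ be the Minkowski gauge of $\menge{v\in X}{f(y+v)\leq 2^kM}$.}
\end{equation}
These functions are sublinear, $0\leq p_{k+1}\leq p_k\leq\|\cdot\|/r$, and
$p_k\to0$ pointwise.

\begin{lemma}
\label{l:gauge}
Let $y\in X$, and define $p_k$ by \eqref{e:gauge}.
\begin{enumerate}
\item
\label{l:gauge1}
If $p_{k+1}(v)>0$, then $x:=y+v/p_{k+1}(v)$ satisfies $f(x)=2^{k+1}M$ and
\[
\|x-Tx\|\leq2\|v\|\Big(\frac{1}{p_{k+1}(v)}-\frac{1}{p_k(v)}\Big).
\]
\item
\label{l:gauge2}
Suppose that $f$ is not bounded on bounded sets, and let $E$ be a
finite-dimensional subspace. Then there are $R>0$ and an orthonormal sequence
$(u_j)_{j\in\NN}$ in $E^\perp$ with $f(y+Ru_j)\to+\infty$. In particular, for
each $k$, we have $p_k(u_j)\geq1/R$ for all large $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:gauge1}: Set $x':=y+v/p_k(v)$. By continuity, $f(x)=2^{k+1}M$ and
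$f(x')=2^kM$. Hence $f(x)/2=f(x)-f(x')\leq\|g(x)\|\,\|x-x'\|$, i.e.,
$\|x-Tx\|\leq2\|x-x'\|$.

\ref{l:gauge2}: The function $F:=f(y+\cdot)$ has a continuous affine minorant,
so it is unbounded above on some ball $B(0;R/2)$. Let $E'$ be a
finite-dimensional subspace. We have
$2F(v)\leq F(2P_{E'}v)+F(2v-2P_{E'}v)$, and the first term is bounded on
$B(0;R/2)$ by compactness. Thus $F$ is unbounded above on the ball of radius
$R$ in $E'^{\perp}$ and, by convexity, on its boundary sphere. Now choose $u_j$
inductively, with $E':=E+\operatorname{span}\{u_0,\dots,u_{j-1}\}$.
\end{proof}

This already answers the first half of our question.

\begin{theorem}[dichotomy]
\label{t:dich}
Exactly one of the following holds:
\begin{enumerate}
\item
\label{t:dich1}
$f$ is bounded on bounded sets, and $\Id-T$ is demiclosed at $0$.
\item
\label{t:dich2}
$f$ is not bounded on bounded sets, $C\neq X$, and every point of $X$ is an
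asymptotic fixed point of $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:dich1}: If $f$ is bounded on bounded sets, then so is $g$. Combine
\eqref{e:res} with the weak lower semicontinuity of $f$.

\ref{t:dich2}: If $f$ is not bounded on bounded sets, then it takes positive
values, so $C\neq X$. Let $y\in X$, and take $R$ and $(u_j)$ from
Lemma~\ref{l:gauge}\ref{l:gauge2}. There are integers $k_j\to+\infty$ such
that, for large $j$, the numbers $1/p_k(u_j)$ with $0\leq k\leq k_j$ increase
within $[r,R]$. Two consecutive ones differ by at most $R/k_j$.
Lemma~\ref{l:gauge}\ref{l:gauge1} then yields $x_j\in y+[r,R]u_j$ with
$\|x_j-Tx_j\|\leq2R/k_j$, and clearly $x_j\weakly y$.
\end{proof}

\begin{remark}
Let us relate our results to earlier work.
\begin{enumerate}
\item
The operator $T$ goes back to Polyak \cite{Polyak}, and its cyclic use to
Censor and Lent \cite{CL}. In Hilbert space, the convergence theory assumes
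that subgradients are bounded on bounded sets; see \cite[Section~7]{BB},
\cite{Comb} and \cite[Section~4.2]{Ceg}. This is equivalent to $f$ being
bounded on bounded sets, and the demiclosedness in
Theorem~\ref{t:dich}\ref{t:dich1} is known. The closest result in the converse
direction is the single function in \cite[Example~3.2]{BCW}. Other continuity
properties of $T$ are studied in \cite{BWWX}.
\item
In the counterexamples of Genel and Lindenstrauss \cite{GL} and Hundal
\cite{Hundal}, and in the recent ones in \cite{BT,BLW}, norm convergence fails
but the weak limit is a solution. We know of no earlier example in which
cyclic subgradient projections for a consistent problem converge to an
infeasible point.
\item
Estimates similar to Lemma~\ref{l:steep} are used to analyze normalized
subgradient steps without Lipschitz continuity; see \cite{Grimmer}.
\end{enumerate}
\end{remark}

\section{An application to convex feasibility}

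Let $f_1,f_2,\dots$ be continuous convex functions on $X$, and attach $C_i$,
$g_i$ and $T_i$ to $f_i$ as above. We shall use Opial's lemma: a bounded
sequence converges weakly if $\|x_n-z\|$ converges for each of its weak
cluster points $z$.

\begin{theorem}[trichotomy]
\label{t:tri}
Suppose that $C_1\cap C_2\neq\varnothing$, let $x_0\in X$, and set
\begin{equation}
(\forall\nnn)\quad x_{2n+1}:=T_1x_{2n}\;\;\text{and}\;\;x_{2n+2}:=T_2x_{2n+1}.
\end{equation}
Then $(x_n)_\nnn$ converges weakly to a point $\bar x$, and exactly one of the
following holds:
\begin{enumerate}
\item
$\bar x\in C_1\cap C_2$.
\item
$\bar x\in C_2\smallsetminus C_1$ and $\|g_1(x_{2n})\|\to+\infty$.
\item
$\bar x\in C_1\smallsetminus C_2$ and $\|g_2(x_{2n+1})\|\to+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{e:fejer} with $t=0$, the sequence is Fej\'er monotone with respect
to $C_1\cap C_2$, and $x_{n+1}-x_n\to0$. Fix $c\in C_1\cap C_2$ and $r,M>0$
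with $f_1,f_2\leq M$ on $B(c;r)$. Let $i(n)$ be the constraint used at $x_n$.
Call $n$ \emph{steep} if $f_{i(n)}(x_n)>0$ and $\|g_{i(n)}(x_n)\|\geq2M/r$.
Lemma~\ref{l:steep} gives
\begin{equation}
\label{e:sum}
\sum_{n\text{ steep}}\|x_{n+1}-x_n\|<+\infty.
\end{equation}
Let $N_i$ be the set of indices $n$ with $i(n)=i$ that are not steep. By
\eqref{e:res}, every weak cluster point of $(x_n)_{n\in N_i}$ lies in $C_i$.

\emph{Case 1: $N_1$ and $N_2$ are finite.} By \eqref{e:sum}, the sequence
converges in norm. Its limit lies in $C_1\cap C_2$ by fixed-point closedness.

\emph{Case 2: just one of them, say $N_1$, is finite.} Let $n'$ be the first
element of $N_2$ with $n'\geq n$. Then $x_n-x_{n'}\to0$ by \eqref{e:sum}, so
all weak cluster points lie in $C_2$. For $z\in C_2$, the $T_2$-steps do not
increase $\|x_n-z\|$, and the $T_1$-steps have summable lengths. Hence
$\|x_n-z\|$ converges, and Opial's lemma gives $x_n\weakly\bar x\in C_2$.

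\emph{Case 3: both are infinite.} Suppose that $x_{n_k}\weakly w$. By
\eqref{e:sum}, we may move $n_k$ forward to the next index that is not steep.
After passing to a subsequence, and by symmetry, we may thus assume that
$n_k\in N_2$; in particular, $w\in C_2$. Let $m_k$ be the first element of
$N_1$ after $n_k$, and assume that $x_{m_k}\weakly z\in C_1$. If $m_k'$ is the
last element of $N_2$ before $m_k$, then all indices strictly between $m_k'$
and $m_k$ are steep. So $x_{m_k}-x_{m_k'}\to0$ and $z\in C_1\cap C_2$. Hence
$\beta:=\lim\|x_n-z\|^2$ exists, and expanding the squares gives
\[
\|x_{m_k}-w\|^2\to\beta+\|z-w\|^2
\;\;\text{and}\;\;
\|x_{n_k}-w\|^2\to\beta-\|z-w\|^2.
\]
All $T_1$-steps leading from $x_{n_k}$ to $x_{m_k}$ are steep, so
$\|x_{m_k}-w\|\leq\|x_{n_k}-w\|+o(1)$. It follows that $w=z\in C_1\cap C_2$,
and Opial's lemma applies. (This comparison is modelled on arguments for
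unrestricted products; see \cite{DR}.)

In every case, $x_n\weakly\bar x\in C_1\cup C_2$. If $\bar x\notin C_1$, then
$\liminf f_1(x_{2n})>0$, and \eqref{e:res} forces
$\|g_1(x_{2n})\|\to+\infty$. The same applies to $C_2$.
\end{proof}

Taking $f_1=f_2=f$, we see that $T^nx_0$ always converges weakly to a point of
$C$. So a failure requires at least two constraints. Before constructing one,
we show that it is cheap to prevent. Overshooting steps like the one below have
been used to obtain finite convergence when the feasible set has interior
points; see \cite{Cutter}.

\begin{theorem}[safeguard]
\label{t:safe}
Suppose that $C_1\cap\dots\cap C_m\neq\varnothing$, let $x_0\in X$, and start a
counter at $k=1$. Given $x_n$, let $i:=1+(n\bmod m)$. If $f_i(x_n)>0$ and
$\|g_i(x_n)\|>k$, set
\begin{equation}
\label{e:over}
x_{n+1}:=T_ix_n-\frac{g_i(x_n)}{k\,\|g_i(x_n)\|}
\end{equation}
and increase $k$ by one. Otherwise, set $x_{n+1}:=T_ix_n$. Then \eqref{e:over}
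is used only finitely often, and $(x_n)_\nnn$ converges weakly to a point of
$C_1\cap\dots\cap C_m$.
\end{theorem}
\begin{proof}
Fix a feasible point $c$ and $r,M>0$ such that every $f_i\leq M$ on $B(c;r)$.
Ordinary steps do not increase $\|x_n-c\|^2$. By Lemma~\ref{l:steep}, the
$k$th use of \eqref{e:over} increases it by at most $1/k^2-r/k$ once
$k\geq2M/r$. These numbers sum to $-\infty$, so the counter stops at some $k$.
From then on, the sequence is Fej\'er monotone with respect to the feasible
set, and $f_i(x_n)\leq k\|x_{n+1}-x_n\|\to0$ for the constraint in use. All
weak cluster points are therefore feasible, and Opial's lemma applies.
\end{proof}

\section{Prescribing the weak limit}

We now turn to the main construction. The idea is to keep the orbit in the
region where $T$ barely moves points, and to let a second constraint do all the
moving. That region can be extremely thin, and we have no control over its
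shape.

The first lemma says which sequences a second constraint can follow. Given a
set $Z$ and numbers $\sigma_n>0$, consider the condition
\begin{equation}
\label{e:star}
(\forall\nnn)\big(\forall z\in Z\cup\{w_m\}_{m\geq n+2}\big)\quad
\scal{w_{n+1}-w_n}{z-w_{n+1}}\geq\sigma_n.
\end{equation}
This is a strict form of self-contractedness; compare \cite{DL}, where suitable
self-contracted curves are realized as gradient flows.

\begin{lemma}
\label{l:interp}
Given positive numbers $\Delta$ and $(\sigma_n)_\nnn$, there are positive
numbers $\eta_n\to0$ with the following property. Suppose that
$\varnothing\neq Z\subseteq X$ and $(w_n)_\nnn$ satisfy \eqref{e:star}, that
$Z\cup\{w_n\}_\nnn$ has diameter at most $\Delta$, and that
\[
(\forall\nnn)\quad\|x_n-w_n\|\leq\eta_n\;\;\text{and}\;\;\|x_n'-x_n\|\leq\eta_n.
\]
Then there is a Lipschitz continuous convex $h\colon X\to\RR$ such that
$h\leq0$ on $Z$ and, for every $n$, $h$ is affine near $x_n'$ and
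$T_hx_n'=x_{n+1}$.
\end{lemma}
\begin{proof}
We may assume that $(\sigma_n)$ decreases and that $\sigma_0\leq1$. Set
\[
D:=\Delta+4,\qquad\epsilon_0:=1,\qquad
\epsilon_{n+1}:=\frac{\epsilon_n\sigma_n^2}{12D^4},\qquad
\eta_n:=D\epsilon_{n+1}.
\]
Then $(\eta_n)$ decreases to $0$, $\eta_n\leq\sigma_n/(12D)$, and $D$ bounds
all distances between the points involved. Put $d_n:=x_{n+1}-x_n'$. If $z\in Z$,
or $z=x_m'$ with $m\geq n+2$, then \eqref{e:star} gives
\begin{equation}
\label{e:cut}
\scal{d_n}{z-x_{n+1}}\geq\sigma_n-6D\eta_n\geq\sigma_n/2.
\end{equation}
In particular, $\|d_n\|\geq\sigma_n/(2D)$. The affine functions
$h_n:=\epsilon_n\scal{d_n}{x_{n+1}-\cdot}$ are $D$-Lipschitz and negative on
$Z$. Set $h:=\sup_nh_n$. We have
\[
h_n(x_n')=\epsilon_n\|d_n\|^2\geq3D^2\epsilon_{n+1}.
\]
On the other hand, $h_i(x_n')<0$ for $i\leq n-2$ by \eqref{e:cut},
$h_{n-1}(x_n')\leq D\eta_n=D^2\epsilon_{n+1}$, and
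$h_i(x_n')\leq D^2\epsilon_{n+1}$ for $i>n$. Hence $h=h_n$ near $x_n'$, and
$T_hx_n'=x_n'+d_n=x_{n+1}$.
\end{proof}

Next, we describe the region where $T$ barely moves points. Until the end of
the proof of Theorem~\ref{t:main}, assume that
\begin{equation}
\text{$f$ is not bounded on bounded sets, $y\in X$, and $c\in C$.}
\end{equation}
Then $X$ is infinite-dimensional. Pick a unit vector $e\perp c-y$, and take $R$
and $(u_j)$ from Lemma~\ref{l:gauge}\ref{l:gauge2} with
$E:=\operatorname{span}\{e,c-y\}$.

We use the spreading model construction of Brunel and Sucheston \cite{BS}. After
passing to a subsequence of $(u_j)$, the limits
\begin{equation}
\label{e:spread}
\varphi_k(t_1,\dots,t_d):=
\lim_{\substack{j_1\to+\infty\\ j_1<\dots<j_d}}
p_k(t_1u_{j_1}+\dots+t_du_{j_d})
\end{equation}
exist for all $k$ and all finite lists of reals. Indeed, Ramsey's theorem and
a diagonal argument achieve this for rational lists, and $p_k$ is Lipschitz.
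Inserting zeros into a list does not change the limit.

Now let $\Gamma$ be any totally ordered set, and write $c_{00}(\Gamma)$ for the
finitely supported elements of $\ell^2(\Gamma)$. Applying \eqref{e:spread} to
the ordered list of nonzero entries defines sublinear functions $\varphi_k$ on
$c_{00}(\Gamma)$. They decrease to a sublinear function
\begin{equation}
\varphi:=\lim_k\varphi_k,\qquad0\leq\varphi\leq\|\cdot\|/r,
\end{equation}
which again depends only on that list.

\begin{lemma}
\label{l:lower}
If $t>0$ is an entry of $a\in c_{00}(\Gamma)$, then $\varphi(a)\geq t/R$.
\end{lemma}
\begin{proof}
Deleting an entry $t'$ from a list does not increase $\varphi$. To see this,
replace its slot by $N$ consecutive slots, and average the $N$ lists that have
$t'$ in one of these slots and zeros in the others. By convexity, the value of
$\varphi$ at the average is at most its original value. The average is within
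$|t'|/\sqrt N$ of the list without $t'$, and we let $N\to+\infty$. Deleting all
entries but $t$, we obtain
$\varphi(a)\geq\inf_k\lim_jp_k(tu_j)\geq t/R$.
\end{proof}

The heart of the matter is to satisfy \eqref{e:star} while staying exactly on
a level set of $\varphi$.

\begin{lemma}
\label{l:path}
There are a totally ordered set $\Gamma$ and a bounded sequence
$w_n=(b_n,a_n)$ in $\RR\times c_{00}(\Gamma)$ such that:
\begin{enumerate}
\item
$b_n\to0$, and $\varphi(a_n)=1$ for every $n$.
\item
\label{l:path2}
The union of the supports of the $a_n$ is order isomorphic to $\NN$, and each
of its elements belongs to only finitely many of the supports.
\item
Condition \eqref{e:star} holds with $Z=\{0\}$, for some numbers $\sigma_n>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: sliding windows.}
Order $\Gamma:=\menge{(t,l)}{l\in\NN,\ l\geq2,\ t\in2^{-l}\mathbb Z}$
lexicographically. Let $\Phi(t):=\sqrt{8/3}\,\sin^2(\pi t)$ on $[0,1]$, and
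$\Phi:=0$ elsewhere. For $s\in\RR$, let $\omega_l(s)\in c_{00}(\Gamma)$ have
the entry $2^{-l/2}\Phi(t-s)$ at each point $(t,l)$, and zeros elsewhere.
Windows with different $l$ are orthogonal. The identity
$8\sin^4x=3-4\cos2x+\cos4x$ shows that $\|\omega_l(s)\|=1$. There are at most
$2^l$ nonzero entries, all positive, so Lemma~\ref{l:lower} gives
\begin{equation}
\label{e:low}
\varphi(\omega_l(s))\geq2^{-l/2}/R.
\end{equation}
The derivatives $\omega_l'$ are bounded and Lipschitz, uniformly in $l$.

As $l\to+\infty$, Riemann sums show that, uniformly in $s$ and $\tau$,
\begin{align*}
\scal{\omega_l'(s)}{\omega_l'(s+\tau)}&\to\int_\RR\Phi'(t)\Phi'(t-\tau)\,dt,\\
\scal{\omega_l'(s)}{\omega_l(s+\tau)}&\to
\int_0^{1/2}\Phi'(t)\big(\Phi(t+\tau)-\Phi(1-t+\tau)\big)\,dt.
\end{align*}
Both limits are continuous in $\tau$. The first is positive at $\tau=0$. The
second is positive for $0<\tau<1$, because $\Phi$ is unimodal and symmetric
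about $1/2$. Hence there are $\tau_0\in\left]0,1/4\right[$, $\gamma>0$ and
$l_*$ such that, for all $l\geq l_*$ and all $s$,
\begin{subequations}
\begin{align}
\scal{\omega_l'(s)}{\omega_l'(s+\tau)}&\geq\gamma
&&\text{if $0\leq\tau\leq2\tau_0$,}\label{e:w1}\\
\scal{\omega_l'(s)}{\omega_l(s+\tau)}&\geq\gamma
&&\text{if $\tau_0\leq\tau\leq3/4$,}\label{e:w2}\\
\scal{\omega_l'(s)}{\omega_l(s+\tau)}&\geq2\scal{\omega_l(s)}{\omega_l(s+\tau)}\geq0
&&\text{if $\tau\geq3/4$.}\label{e:w3}
\end{align}
\end{subequations}
The last line holds entry by entry, since $-\Phi'\geq2\Phi\geq0$ on
$\left[3/4,+\infty\right[$.

\emph{Step 2: sliding barely changes $\varphi$.}
For $l<m$, set
\[
\Psi_{l,m}(s,\theta):=\frac{1}{\mu_{l,m}}\,
\varphi\big(\cos\theta\,\omega_l(s)+\sin\theta\,\omega_m(s)\big),
\]
where $\mu_{l,m}$ is chosen so that $\max_\theta\Psi_{l,m}(0,\theta)=1$. By
\eqref{e:low}, $\mu_{l,m}\geq2^{-l/2}/R$.

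The function $\varphi$ is a supremum of linear forms of norm at most $1/r$.
Hence $\mu_{l,m}\Psi_{l,m}(s,\theta)+K_1s^2$ is convex in $s$, for a constant
$K_1$ independent of $l,m,\theta$. Also, $\Psi_{l,m}$ has period $2^{-l}$ in
$s$, because that shift preserves the ordered list of entries. If a function
$\psi$ has period $q$ and $\psi+K_1s^2$ is convex, then comparison with the
chords over $[s-q,s]$ and $[s,s+q]$ shows that $\psi$ is $K_1q$-Lipschitz. Thus
\begin{equation}
\label{e:slide}
\text{$\Psi_{l,m}$ is $2^{-l}$-periodic and $K_1R\,2^{-l/2}$-Lipschitz in $s$.}
\end{equation}
In particular, $0\leq\Psi_{l,m}\leq2$ for large $l$. Then $\Psi_{l,m}(s,\cdot)$
is the restriction to the unit circle of a supremum of linear forms on $\RR^2$
of norm at most $2$. It is therefore $2$-Lipschitz, and
$\Psi_{l,m}(s,\theta)+\theta^2$ is convex in $\theta$. This lets us apply the
following fact \cite[Theorem~24.5]{Rock}:
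\begin{equation}
\label{e:fact}
\parbox{0.85\textwidth}{if convex functions $q_j\colon\RR\to\RR$ converge
pointwise to $q$, if $\theta_j\to\theta_*$, and if $q'(\theta_*)$ exists, then
both one-sided derivatives of $q_j$ at $\theta_j$ converge to $q'(\theta_*)$.}
\end{equation}

\emph{Step 3: a curve on which $\varphi$ is constant.}
Let $0<\varepsilon\leq1/4$. We construct a Lipschitz curve
$\alpha(s)=(\alpha_l(s))_{l\geq l_*}$, $s\geq0$, with at most two nonzero
coordinates at each time, such that $a(s):=\sum_l\alpha_l(s)\omega_l(s)$ has
the following properties. Statements about derivatives are meant almost
everywhere.
\begin{itemize}
\item[(a)]
$\varphi(a(s))$ is a positive constant, and
$|(\|\alpha\|^2)'(s)|=O(e^{-2\nu s})$ for some $\nu>0$.
\item[(b)]
$1/2\leq\|\alpha\|\leq2$, $\|\alpha'\|\leq\varepsilon$, and no $\alpha_l$
changes sign.
\item[(c)]
$|\alpha_l|'(s)\geq-2|\alpha_l(s)|$, unless $\alpha_l$ vanishes on
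$\left[s+3/4,+\infty\right[$.
\end{itemize}

Suppose first that $\sup_{m>l}\max_\theta|\Psi_{l,m}(0,\theta)-1|$ does not
tend to $0$ as $l\to+\infty$. By the Arzel\`a--Ascoli theorem and
\eqref{e:slide}, there are $l_j<m_j$ with $l_j\to+\infty$ such that
$\Psi_j:=\Psi_{l_j,m_j}$ converges uniformly to a nonconstant Lipschitz function
$\Psi\geq0$ of $\theta$ alone. Choose $\theta_*\notin\frac\pi2\mathbb Z$ where
$\Psi'(\theta_*)$ exists and is nonzero; then $\Psi(\theta_*)>0$. By
\eqref{e:fact}, there is a compact interval $I$ centred at $\theta_*$ and
disjoint from $\frac\pi2\mathbb Z$ on which, for all large $j$ and all $s$, the
one-sided derivatives of $\Psi_j(s,\cdot)$ are within $|\Psi'(\theta_*)|/2$ of
$\Psi'(\theta_*)$. For large $j$, the equation
\[
\Psi_j(s,\theta(s))=\Psi(\theta_*)
\]
thus has a unique solution $\theta(s)\in I$ for every $s$. By \eqref{e:slide},
the Lipschitz constant of $\theta(\cdot)$ is $O(2^{-l_j/2})$. Fix a large $j$,
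and set $\alpha_{l_j}:=\cos\theta(\cdot)$ and $\alpha_{m_j}:=\sin\theta(\cdot)$.
Then $\|\alpha\|=1$, both coordinates are bounded away from $0$, and (a)--(c)
hold.

Suppose now that the above supremum tends to $0$. By \eqref{e:slide} and
\eqref{e:fact}, the Lipschitz constant of $\ln\Psi_{l,m}$ in $(s,\theta)$ tends
to $0$ as $l\to+\infty$, uniformly in $m>l$. Put $P:=4/\varepsilon$. For
integers $l_*\leq l_0<l_1<\cdots$, set
\[
\beta_j(s):=\begin{cases}
\cos\frac{\pi(s-jP)}{2P},&\text{if $|s-jP|\leq P$;}\\
0,&\text{otherwise,}
\end{cases}
\qquad
\psi(s):=\varphi\Big(\sum_j\beta_j(s)\omega_{l_j}(s)\Big).
\]
On $[jP,(j+1)P]$, the function $\psi$ is a constant multiple of
$\Psi_{l_j,l_{j+1}}\big(s,\frac{\pi(s-jP)}{2P}\big)$. If the $l_j$ are large
enough, we therefore have $|(\ln\psi)'|\leq2^{-j}/(4P)$ on that interval. Set
\[
\alpha_{l_j}(s):=\frac{\psi(0)}{\psi(s)}\,\beta_j(s).
\]
Then $\|\alpha\|=\psi(0)/\psi\in[e^{-1/2},e^{1/2}]$ and
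$\|\alpha'\|\leq1/(2P)+\pi/P\leq\varepsilon$. So (b) holds, and (a) holds with
$\nu:=(\ln2)/(2P)$. As for (c), $\beta_j$ is nondecreasing up to time $jP$,
while for $jP<s<(j+1)P-3/4$ we have
\[
-\frac{\beta_j'(s)}{\beta_j(s)}\leq\frac{1}{(j+1)P-s}\leq\frac43.
\]
Since $|(\ln\psi)'|\leq1/2$, property (c) follows.

\emph{Step 4: the curve moves towards its future.}
Write $a'=\sum_l\alpha_l\omega_l'+\sum_l\alpha_l'\omega_l$. The first sum is
bounded independently of $\varepsilon$, and the second has norm at most
$\varepsilon$. For $0\leq t-s\leq1$, (b) shows that the products
$\alpha_l(s)\alpha_l(t)$ are nonnegative with sum at least $1/8$. In the ranges
of \eqref{e:w1} and \eqref{e:w2}, the corresponding inner products for $a$ are
therefore at least $\gamma/8-O(\varepsilon)$. For $t-s\geq3/4$, (c) and
\eqref{e:w3} give
\[
\scal{a'(s)}{a(t)}=\sum_l|\alpha_l(t)|
\Big(|\alpha_l(s)|\scal{\omega_l'(s)}{\omega_l(t)}
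+|\alpha_l|'(s)\scal{\omega_l(s)}{\omega_l(t)}\Big)\geq0.
\]
Fix $\varepsilon$ small, and rescale $a$ so that $\varphi(a(s))=1$. Then, for
some $K>0$,
\begin{subequations}
\begin{align}
\scal{a'(s)}{a'(t)}&\geq0&&\text{if $0\leq t-s\leq2\tau_0$,}\label{e:a1}\\
\scal{a'(s)}{a(t)}&\geq0&&\text{if $t-s\geq\tau_0$,}\label{e:a2}\\
|\scal{a'(s)}{a(s)}|&\leq Ke^{-2\nu s}.\label{e:a3}
\end{align}
\end{subequations}
Choose $b>0$ with $\nu b^2(1-e^{-\nu\tau_0})\geq K+1$, and set
$w(s):=(be^{-\nu s},a(s))$. This curve is bounded and Lipschitz, say with
constant $L$. By \eqref{e:a2} and \eqref{e:a3},
\begin{equation}
\label{e:far}
\scal{w'(s)}{z-w(s)}\geq e^{-2\nu s}
\quad\text{if $z=0$, or if $z=w(t)$ with $t\geq s+\tau_0$.}
\end{equation}

\emph{Step 5: discretization.}
Choose $0=s_0<s_1<\cdots$ tending to $+\infty$ such that
$\delta_n:=s_{n+1}-s_n$ satisfies $\delta_n\leq\tau_0$ and
$L^2\delta_n\leq e^{-2\nu s_{n+1}}$. Set $w_n:=w(s_n)$. If $z=0$, or if $z=w_m$
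with $s_m\geq s_{n+1}+\tau_0$, then \eqref{e:far} yields
\begin{align*}
\scal{w_{n+1}-w_n}{z-w_{n+1}}
&=\int_{s_n}^{s_{n+1}}\scal{w'(s)}{z-w(s)}ds-\tfrac12\|w_{n+1}-w_n\|^2\\
&\geq\tfrac12\delta_ne^{-2\nu s_{n+1}}.
\end{align*}
For each of the finitely many other $m\geq n+2$, \eqref{e:a1} yields
\[
\scal{w_{n+1}-w_n}{w_m-w_{n+1}}\geq
\int_{s_n}^{s_{n+1}}\!\!\int_{s_{n+1}}^{s_m}\nu^2b^2e^{-\nu(s+t)}\,dt\,ds>0.
\]
This proves \eqref{e:star}. Finally, $a(s_n)$ is supported on finitely many
points $(t,l)$ with $s_n<t<s_n+1$, which gives \ref{l:path2}.
\end{proof}

\begin{theorem}[arbitrary weak limits]
\label{t:main}
Suppose that $f$ is not bounded on bounded sets, let $c\in C$, and let $y\in X$
be arbitrary. Then there are $x_0\in X$ and a Lipschitz continuous convex
function $h\colon X\to\RR$ with $h(c)\leq0$ such that, for any selection of
$\partial h$, the iterates $x_{n+1}:=T_hT_fx_n$ satisfy
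\begin{equation}
x_n\weakly y\;\;\text{and}\;\;f(x_n)\to+\infty.
\end{equation}
\end{theorem}
\begin{proof}
Take $w_n=(b_n,a_n)$ and $\sigma_n$ from Lemma~\ref{l:path}, and identify the
union of the supports with $\NN$. Let $(\eta_n)$ be given by
Lemma~\ref{l:interp} for $\Delta:=2\sup_n\|w_n\|+\|c-y\|$. Let $\zeta_n>0$ be
small, depending only on $\eta_n$ and $\Delta$. Choose $k_n\geq n$ such that
\begin{equation}
\label{e:kn}
|\varphi_k(a_n)-1|<\zeta_n\;\;\text{and}\;\;p_k(\pm b_ne)<\zeta_n
\quad\text{for $k\in\{k_n,k_n+1\}$.}
\end{equation}
By \eqref{e:spread}, there is $J_n$ such that, for these two values of $k$,
\begin{equation}
\label{e:Jn}
\Big|p_k\Big(\sum_ia_n(i)\,u_{j(i)}\Big)-\varphi_k(a_n)\Big|<\zeta_n
\end{equation}
whenever $j\colon\NN\to\NN$ is strictly increasing and $j\geq J_n$ on the
support of $a_n$. By Lemma~\ref{l:path}\ref{l:path2}, a single map $j$ meets
this requirement for all $n$. Define a linear isometry by
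\[
U(b,a):=be+\sum_ia(i)\,u_{j(i)},
\]
and put $v_n:=Uw_n$. Then $v_n\weakly0$. Since $c-y$ is orthogonal to the range
of $U$, the sequence $(y+v_n)_\nnn$ satisfies \eqref{e:star} with $Z:=\{y,c\}$.
Together with $Z$, it has diameter at most $\Delta$.

By \eqref{e:kn} and \eqref{e:Jn}, $|p_k(v_n)-1|<3\zeta_n$ for
$k\in\{k_n,k_n+1\}$. Set
\[
x_n:=y+\frac{v_n}{p_{k_n+1}(v_n)}.
\]
For $\zeta_n$ small enough, we have $\|x_n-y-v_n\|\leq\eta_n$ and, by
Lemma~\ref{l:gauge}\ref{l:gauge1}, $\|x_n-T_fx_n\|\leq\eta_n$. Hence
$x_n\weakly y$, while $f(x_n)=2^{k_n+1}M\to+\infty$. Lemma~\ref{l:interp},
applied with $x_n':=T_fx_n$, provides $h$.
\end{proof}

Returning to a general $f$, we obtain the announced characterization.

\begin{theorem}[characterization]
\label{t:char}
The following are equivalent:
\begin{enumerate}
\item
\label{t:char1}
$f$ is bounded on bounded sets.
\item
\label{t:char2}
$\Id-T_f$ is demiclosed at $0$.
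\item
\label{t:char3}
For every continuous convex $h\colon X\to\RR$ with $h\leq0$ at some point of
$C$, and every $x_0\in X$, the weak limit of $((T_hT_f)^nx_0)_\nnn$ lies in $C$.
\item
\label{t:char4}
The same holds for every such $h$ that is Lipschitz continuous.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:char1}$\Leftrightarrow$\ref{t:char2}: Theorem~\ref{t:dich}.
\ref{t:char1}$\Rightarrow$\ref{t:char3}: Theorem~\ref{t:tri}, because $g$ is
bounded on bounded sets.
\ref{t:char3}$\Rightarrow$\ref{t:char4}: Clear.
\ref{t:char4}$\Rightarrow$\ref{t:char1}: Otherwise, apply Theorem~\ref{t:main}
with $y\notin C$.
\end{proof}

\begin{example}
Consider the function from \cite[Example~7.11]{BB} and \cite[Example~3.2]{BCW},
\begin{equation}
f\colon\ell^2\to\RR\colon(\xi_n)_{n\geq1}\mapsto\sum_{n\geq1}n\,\xi_n^{2n}.
\end{equation}
Here $C=\{0\}$, and $f(\mathbf e_n)=n$ at the standard unit vectors. By
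Theorem~\ref{t:dich}, every point of $\ell^2$ is an asymptotic fixed point of
$T_f$. Nevertheless, $T_f^nx_0\weakly0$ for every $x_0$, by
Theorem~\ref{t:tri}.

On the other hand, Theorem~\ref{t:main} gives a Lipschitz continuous convex $h$
with $h(0)\leq0$, and a point $x_0$, such that
\begin{equation}
(T_hT_f)^nx_0\weakly\mathbf e_1\neq0.
\end{equation}
Two applications of \eqref{e:fejer} show that
\[
\|x-T_fx\|^2+\|T_fx-T_hT_fx\|^2\leq\|x\|^2-\|T_hT_fx\|^2.
\]
Hence $T_hT_f$ is quasi nonexpansive and fixed-point closed, with fixed point
set $\{0\}$. The method of \cite[Theorem~2.3]{BCW} therefore converges in norm
to $0$ for this operator, whose own iterates converge weakly to a wrong point.
\end{example}

\begin{remark}
We close with some comments on Theorem~\ref{t:main}.
\begin{enumerate}
\item
An orbit that turns slowly through infinitely many dimensions is the picture
behind \cite{GL,Hundal}. In those papers the operators are designed around the
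orbit, whereas here $f$ is given.
\item
The windows in Lemma~\ref{l:path} are almost invariant vectors for the shift.
Using such vectors in a spreading model is an idea from the proofs of Krivine's
theorem \cite{Krivine}. Almost constancy of $\varphi$ would not suffice here,
which is the reason for Step~3.
\item
We have treated unrelaxed steps. For three or more constraints,
Theorem~\ref{t:main} still applies (add constraints that always hold), and so
does Theorem~\ref{t:safe}. We have not determined whether the weak limit always
exists in that setting without the safeguard.
\end{enumerate}
\end{remark}

\end{document}
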